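# The Price of Equal-Size Observation Abstraction in Belief Space Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners with entropy rewards can save reward evaluations by clustering observations. Barenboim and Indelman (2022) form $C$ clusters of $K$ observations each and show that the expected entropy changes by at most $\log K$. We determine how far this guarantee can be improved by choosing the clusters well. For finite models with $n$ states and all $n,C,K\ge2$, the worst-case error of the best partition is, up to absolute constant factors,
$$\min\left\{\log K,\ -\log\left(1-C^{-2/(n+1)}\right)\right\}.$$
When $K\log C=o(n)$, it is $\log K-o(1)$. For fixed $n$ it decays as $C^{-2/(n+1)}$, even for pairs. This is polynomially slower than the known rate $C^{-2/(n-1)}$ for clusters of unrestricted size. For every model we construct one ordering of the observations whose consecutive blocks attain the optimal worst-case order at every cluster size and every belief. We also obtain matching regret bounds for planning with the abstract reward when entropy is penalized.

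## 1 Introduction

An agent that must localize itself or explore its surroundings is judged by what it knows as well as by where it goes. Such tasks are modeled as partially observable Markov decision processes (POMDPs) whose reward includes the entropy of the belief. A tree search then evaluates an entropy after every observation that it considers, and these evaluations can dominate its cost.

Barenboim and Indelman (2022) reduce their number with an abstract observation model. They divide $N=CK$ observations into $C$ clusters of size $K$ and evaluate the reward once per cluster. The expected entropy increases by at most $\log K$, and their planner refines the abstraction until it can certify an action. They take equal sizes for convenience, but the choice is natural: the size limit is what certifies the bound $\log K$, and $N/K$ is the fewest clusters that this limit allows. Their bound holds for every partition, which leaves open what a well-chosen partition can guarantee.

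Other simplifications with guarantees reduce the number of state samples (Sztyglic and Indelman 2021), split a high-dimensional measurement into parts (Yotam and Indelman 2023), or substitute another observation space (Kong and Indelman 2024). They do not address the optimal choice of clusters.

The closest results concern channel degrading, where the outputs of a channel with $n$ inputs are merged into $C$ groups of *unrestricted* size. Tal (2015) proved that the mutual information lost can be $\Omega(n^{-1}C^{-2/(n-1)})$. Kartowsky and Tal (2017) proved that a loss of $O(n^3C^{-2/(n-1)})$ is achievable for $C\ge 2n$. Bhatt et al. (2018) study the relative loss, and Adler et al. (2022) improve the dependence of the upper bound on $n$. Tal's lower bound also applies to equal-size clusters, but these upper bounds do not. Quantization with cells of equal *probability* has also been studied (Chevallier 2018). Our constraint differs because it counts observations, while the error weighs them by probability. For this constraint we know of no earlier upper bound beyond $\min\{\log K,\log n\}$.

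We make four contributions for finite models. First, we determine the optimal worst-case error for all $n,C,K\ge2$, both up to a constant factor and up to an additive constant. Its exponent is $2/(n+1)$, so equal sizes cost as much as two additional states. Second, we attain this order with a single belief-independent ordering, so partitions can be refined without being rebuilt. Third, we transfer the bounds to the regret of a planner that maximizes the abstract value. Finally, for $C$ sufficiently large in terms of $n$, we determine how up to $C/4$ spare clusters restore the classical exponent.

## 2 Preliminaries

### 2.1 POMDP Formulation

We consider $n\ge2$ states, $N=CK$ observations with $C,K\ge2$, an observation model $Z(o\mid s)$ and a horizon $\mathcal T$. The reward is
$$R(b,a,b')=\omega_1\mathbb E_{s\sim b'}[r(s,a)]+\omega_2\mathcal H(b'),$$
where $\mathcal H$ is Shannon entropy. Logarithms are natural, and $\log_+x=\max\{0,\log x\}$. Throughout,
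$$d=n-1,\qquad u=C^{-2/(n+1)}.$$

### 2.2 Abstraction Gap

From now on $b$ denotes a predicted belief, after an action and before the observation. Together with $Z$, it determines the probability $\mathbb P(o)$ and the posterior $p_o$ of each observation. Conversely, any observation probabilities and posteriors define a joint distribution, and hence arise from some pair $(Z,b)$.

Let $\mathcal P$ be a partition of the observations. The abstract model averages $Z(\cdot\mid s)$ within each cluster $G$. This replaces every $p_o$ with $o\in G$ by the posterior $q_G$ given the event $o\in G$. The expected entropy increases by the *gap*
$$\ell(b,\mathcal P)=\sum_{G\in\mathcal P}\sum_{o\in G}\mathbb P(o)\,\mathrm{KL}(p_o\,\|\,q_G).\tag{1}$$
This is the mutual information between state and observation given the cluster. It is therefore at most $\log n$, and at most $\log K$ if no cluster has more than $K$ elements.

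**Definition 1 (Optimal gap).** With $\mathcal P$ ranging over partitions into $C$ clusters of size $K$, let
$$\Delta^-=\sup_{Z}\,\sup_b\,\min_{\mathcal P}\ell(b,\mathcal P),\qquad \Delta^+=\sup_Z\,\min_{\mathcal P}\,\sup_b\ell(b,\mathcal P).$$
Define $\Delta_J^\pm$ in the same way for partitions into at most $C+J$ clusters of size at most $K$.

Thus $\Delta^\pm_0=\Delta^\pm$ and $\Delta_J^-\le\Delta_J^+$. We prove lower bounds on $\Delta^-$, where the planner may choose a new partition at each node with unlimited computation. We prove upper bounds on $\Delta^+$, where one partition serves the whole tree.

## 3 Limits of Expected Reward Abstraction

In this section we give two hard observation models and then show that together they describe the worst case. The bounds are expressed through
$$\Phi=\min\{\log K,\,-\log(1-u)\},\qquad \Psi=\min\left\{\log K,\ \log_+\frac{n}{\log C}\right\}.$$
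Applying $t/(1+t)\le1-e^{-t}\le\min\{t,1\}$ with $t=2\log C/(n+1)$ gives
$$|\Phi-\Psi|\le\log2.\tag{2}$$

### 3.1 Lower Bounds

The first model is a sensor that returns one of $L$ informative signals half of the time. Otherwise it returns one of many clutter readings, all with the same posterior. Merging signals costs about $L^{-2/d}$. Keeping them apart forces their clusters to be filled with clutter, which costs about $L/C$. The two costs meet at $L\approx C^{d/(d+2)}$.

**Lemma 1.** *For every integer $0\le J\le C/4$,*
$$\Delta_J^-\ge2^{-15}\min\{u,\,J^{-2/d}\},$$
*where $0^{-2/d}=\infty$. For $J=0$, the model that proves this has zero gap under a partition into $\lceil C^{(n-1)/(n+1)}\rceil+1$ clusters of unrestricted size.*

*Proof.* See Appendix A.1.

The second model is hard when there are many states. Its posteriors come from a random code, so that no $K$ of them overlap much.

**Lemma 2.** *For all positive integers $k,m$ with $km\le n$,*
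$$\Delta^-\ge\log K-\log\left(1+\frac{2eK}{m}\right)-\frac{\log(eC)}{k}.$$

*Proof.* See Appendix A.2.

### 3.2 Upper Bounds

To treat all beliefs at once, define
$$\mu(o)=\frac1n\sum_sZ(o\mid s),\qquad z_s(o)=\frac{Z(o\mid s)}{\mu(o)},$$
with $z_s(o)=1$ if $\mu(o)=0$. Then $\sum_sz_s(o)=n$ and $\sum_o\mu(o)z_s(o)=1$. Write $D(x,y)=x\log(x/y)-x+y\ge0$ for $x\ge0$ and $y>0$.

**Lemma 3.** *For any partition $\mathcal P$, any positive numbers $\lambda_s(G)$ and any belief $b$,*
$$\ell(b,\mathcal P)\le\max_s\sum_{G\in\mathcal P}\sum_{o\in G}\mu(o)\,D\big(z_s(o),\lambda_s(G)\big).\tag{3}$$

*Proof.* See Appendix A.3.

Both of our constructions group observations with similar vectors $z(o)$ and complete the groups with unlikely observations. The first is accurate up to an additive constant.

**Lemma 4.** $\Delta^+\le\log_+(n/\log C)+5$.

*Proof.* See Appendix A.4.

The second is accurate up to a constant factor and handles all cluster sizes together.

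**Theorem 1.** *There is an absolute constant $c_2$ with the following property. Every model $Z$ with $n\ge2$ states and $N$ observations has an ordering of its observations such that, for every factorization $N=CK$ with $C,K\ge2$ and every belief $b$, the partition $\mathcal P_K$ into consecutive blocks of size $K$ satisfies*
$$\ell(b,\mathcal P_K)\le c_2\Phi.$$

*Proof.* The ordering is given in Section 4.1 and analyzed in Appendix A.6.

### 3.3 The Optimal Gap

These bounds combine into our main result.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that, for all $n,C,K\ge2$,*
$$c_1\Phi\le\Delta^-\le\Delta^+\le c_2\Phi,\tag{4}$$
$$\Psi-5\le\Delta^-\le\Delta^+\le\Psi+5.\tag{5}$$
*If $K\log(eC)\le n$, then also*
$$\Delta^-\ge\log K-23\sqrt{K\log(eC)/n}.\tag{6}$$

*Proof.* See Appendix A.7.

For fixed $K$, (6) shows that no choice of clusters improves the worst-case guarantee $\log K$ by a fixed amount unless the number of observations is exponential in the number of states. At the other extreme, when $C\ge2^n$, (4) shows that the gap is of order $C^{-2/(n+1)}$ for every $K\ge2$. For fixed $n$, a small gap $\varepsilon$ therefore takes on the order of $\varepsilon^{-(n+1)/2}$ reward evaluations in the worst case. This is a factor $1/\varepsilon$ more than with unrestricted clusters.

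We next turn to planning. As in Barenboim and Indelman (2022), the abstract value $\bar V^\pi$ sums the abstract expected rewards along the true belief process. The regret of a policy $\pi$ is $\max_{\pi'}V^{\pi'}-V^\pi$, where $V$ is the true value.

**Corollary 2.1.** *Let $\omega_1>0>\omega_2$, and consider POMDPs with $n$ states and $CK$ observations, abstracted by clusters of size $K$.*

1. *Every such POMDP has one partition for which each maximizer of $\bar V^\pi$ has regret at most $\mathcal T|\omega_2|\Delta^+$.*
2. *For every $0<\delta<\Delta^-$ there is such a POMDP, with two actions, in which each maximizer of $\bar V^\pi$ has regret $\mathcal T|\omega_2|\delta$, whichever partitions are assigned to the nodes.*

*The optimal worst-case regret is therefore $\Theta(\mathcal T|\omega_2|\Phi)$.*

*Proof.* See Appendix A.8.

### 3.4 Sampled Observations

The upper bounds also apply to the particle estimator of Barenboim and Indelman (2022). Take $n$ particles $s^i$ with positive weights $w_i$, and $N$ sampled observations $o^m$. Define $P(i,m)\propto w_iZ(o^m\mid s^i)$, and let $\tau_i>0$ be the estimated predictive density at $s^i$. Their estimate of the expected entropy equals
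$$-\sum_{i,m}P(i,m)\log P(i\mid m)-\sum_iP(i)\log(\tau_i/w_i).$$
Abstraction preserves the marginal $P(i)$, so it changes the estimate by exactly the gap (1) of the finite model $P$. In this setting the partition is computed from each node's samples. Our lower bounds concern worst-case finite models, and we make no claim about typical random samples.

## 4 Algorithms

### 4.1 Padded Ordering

A natural approach is to sort the observations so that similar ones are adjacent. A block may then still contain several likely observations with very different posteriors. We separate those by runs of unlikely observations, with run lengths that shrink with the scale, as in a Smith–Volterra–Cantor set.

The remaining ingredients are known. The sort is the Morton (1966) order. Square-root coordinates and the use of the less likely half of the observations both appear in Kartowsky and Tal (2017), and rounding a power of each coordinate is studied by Adler et al. (2022).

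For an integer $i$, put $\varepsilon_i=4^{-i}$. The *levels* are the integers $i$ with $\varepsilon_i\le n$ and $2^{i(n+1)}\le N$. They form an interval containing $0$. A *level-$i$ cell* is a nonempty class of observations sharing the label
$$v=\big(\lfloor\sqrt{z_s(o)/\varepsilon_i}\rfloor\big)_s.$$
Each cell is a union of cells of the next level. Set
$$\Gamma_i=\begin{cases}(400\cdot2^i)^d,&i\ge0,\\ \exp(2n/\sqrt{\varepsilon_i}),&i<0,\end{cases}\qquad \theta_i=\frac{\varepsilon_i}{20n^3},\qquad g_i=\left\lfloor\frac{N\theta_i}{\Gamma_i}\right\rfloor.$$

**Procedure PaddedOrder$(Z)$.**

1. Sort the observations so that every cell of every level is contiguous.
2. After each level-$i$ cell, insert a run of $g_i$ empty slots. When several cells end together, put the runs of the finer levels first. Let $M$ be the total number of slots.
3. Remove from the list the $M$ observations with the smallest $\mu(o)$, closing up their positions. Call them *fillers*, and call the others *core* observations.
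4. Place the fillers in the empty slots, in the order of step 1.

Lemma 5 in the appendix shows that there are at most $\Gamma_i$ level-$i$ cells. Hence $M\le N\sum_i\theta_i\le N/2$. The procedure is therefore well defined, and every filler has $\mu(o)\le2/N$.

The procedure uses polynomially many arithmetic operations and evaluates no entropy. When $K'$ divides $K$, the partition $\mathcal P_{K'}$ refines $\mathcal P_K$. A planner can thus refine by splitting all blocks and keep the optimal worst-case order at each stage.

### 4.2 Spare Clusters

A planner may also keep the size limit $K$, and with it the certificate $\log K$, while paying for $J$ additional evaluations. It can then leave some clusters incomplete.

**Theorem 3.** *Let $n,K\ge2$, $C\ge2400^{\,n+1}$ and $0\le J\le C/4$. Up to absolute constant factors, both $\Delta_J^-$ and $\Delta_J^+$ equal*
$$\min\left\{C^{-2/(n+1)},\ J^{-2/(n-1)}\right\}.$$

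*Proof.* See Appendix A.9.

In this range, the first $C^{(n-1)/(n+1)}$ spare clusters improve the gap by at most a constant factor. Beyond that point its order depends on the spare clusters alone.

## 5 Conclusions

We determined the best worst-case guarantee for equal-size observation abstraction in finite models, up to constants. The bound $\log K$ is asymptotically exact when $K\log C=o(n)$. With few states it improves to order $C^{-2/(n+1)}$ and no further. One padded ordering attains the optimal order for all beliefs and cluster sizes. Our constants are large and were not optimized, and we do not claim that the ordering is near-optimal on each individual model.

## A Proofs

### A.1 Lemma 1

Let $L=\lceil\max\{4J,\,C^{d/(d+2)}\}\rceil$, so that $4J\le L\le C<N$. Put $\rho=L^{-1/d}/4$.

**The model.** The set $X=\{x\in\mathbb R^d_{\ge0}:\sum_jx_j\le1\}$ has volume $1/d!$. An $\ell_1$ ball of radius $2\rho$ has volume $(4\rho)^d/d!=1/(L\,d!)$, so fewer than $L$ such balls cannot cover $X$. We can therefore greedily choose $L$ points of $X$ at pairwise $\ell_1$ distance at least $2\rho$.

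Number the states $0,\dots,d$, and let $e_s$ be the point mass at $s$. Each chosen point $x$ gives a *signal* observation with probability $1/(2L)$ and posterior
$$\tfrac12e_1+\tfrac12\Big(1-\sum_jx_j,\ x_1,\dots,x_d\Big).$$
These posteriors are at $\ell_1$ distance at least $\rho$ from each other and at least $1$ from $e_0$. The other $N-L$ observations are *clutter*. Each has posterior $e_0$ and probability $1/(2(N-L))\ge1/(2N)$. Putting all clutter in one cluster and each signal in its own gives zero gap.

**The bound.** Consider at most $C+J$ clusters of size at most $K$. By (1) and Pinsker's inequality,
$$\ell\ge\frac12\sum_G\sum_{o\in G}\mathbb P(o)\,\|p_o-q_G\|_1^2.$$
Call a signal $o\in G$ *resolved* if $\|p_o-q_G\|_1<\rho/2$. A cluster contains at most one resolved signal.

If at least $L/8$ signals are unresolved, then
$$\ell\ge\frac12\cdot\frac L8\cdot\frac1{2L}\cdot\frac{\rho^2}4=2^{-11}L^{-2/d}.$$

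Otherwise, $g>7L/8$ clusters contain a resolved signal. Each of them satisfies $\|q_G-e_0\|_1\ge1-\rho/2\ge7/8$. The remaining clusters hold at most $(C+J-g)K$ observations, so these $g$ clusters hold at least $(g-J)K$. At most $L\le LK/2$ of those are signals. The number of clutter observations in them is thus at least
$$\left(\tfrac78-\tfrac14-\tfrac12\right)LK=\frac{LK}8.$$
It follows that
$$\ell\ge\frac12\cdot\frac{LK}8\cdot\frac1{2N}\cdot\frac{49}{64}\ge\frac{L}{64C}\ge\frac u{64}.$$

Finally, $L\le4\max\{J,C^{d/(d+2)}\}$ implies $L^{-2/d}\ge\frac1{16}\min\{J^{-2/d},u\}$. Both cases give the claimed bound. ∎

### A.2 Lemma 2

Use $km$ of the states, indexed by $[k]\times[m]$. Give each observation probability $1/N$ and an independent uniform word $x^o\in[m]^k$. Its posterior is uniform on $\{(j,x^o_j):j\in[k]\}$ and has entropy $\log k$.

Fix a set $G$ of $K$ observations. Let $t_{ja}$ count its words with symbol $a$ in position $j$, and put $Y_j=\prod_{a:t_{ja}>0}t_{ja}^{\,t_{ja}}$. Since $q_G(j,a)=t_{ja}/(kK)$,
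$$\mathcal H(q_G)-\log k=\log K-\frac1{kK}\log\prod_{j}Y_j.\tag{7}$$

The inequality $t^t\le e^{t-1}t!$ for $t\ge1$ gives $Y_j\le\prod_{a:t_{ja}>0}e^{t_{ja}-1}t_{ja}!$. Reveal the $K$ symbols in position $j$ one at a time. A new symbol multiplies this last product by $1$. A symbol already seen $t\ge1$ times multiplies it by $e(t+1)\le2et$. The counts so far sum to at most $K$, so each factor has conditional mean at most $1+2eK/m$. The positions are independent, and hence
$$\mathbb E\prod_jY_j\le(1+2eK/m)^{kK}.$$

There are $\binom NK<(eC)^K$ sets $G$. By Markov's inequality and a union bound, some choice of words satisfies
$$\prod_jY_j\le(eC)^K(1+2eK/m)^{kK}\qquad\text{for all }G.$$
The gap of a partition is the average of (7) over its clusters, which proves the lemma. ∎

### A.3 Lemma 3

We omit terms of probability zero. Writing the conditional mutual information as an average over states,
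$$\ell(b,\mathcal P)=\sum_sb(s)\sum_GZ(G\mid s)\,\mathrm{KL}\big(Z(\cdot\mid G,s)\,\|\,\mathbb P(\cdot\mid G)\big).$$
Replacing $\mathbb P(\cdot\mid G)$ by $\mu(\cdot\mid G)$ increases the right side by
$$\sum_G\mathbb P(G)\,\mathrm{KL}\big(\mathbb P(\cdot\mid G)\,\|\,\mu(\cdot\mid G)\big)\ge0.$$
With $\bar z=Z(G\mid s)/\mu(G)$, the term for the pair $(s,G)$ then becomes
$$\sum_{o\in G}\mu(o)z_s(o)\log\frac{z_s(o)}{\bar z}=\sum_{o\in G}\mu(o)D\big(z_s(o),\lambda_s(G)\big)-\mu(G)D\big(\bar z,\lambda_s(G)\big).$$
This is the Bregman centroid identity (Banerjee et al. 2005), and it follows by expanding $D$. Drop the last term, and bound the average over $s$ by the maximum. ∎

### A.4 Lemma 4

If $C<10$, the bound $\ell\le\log n$ suffices. Otherwise let $k=\min\{n,\lfloor\log_{10}C\rfloor\}$. Then $\log(n/k)\le\log_+(n/\log C)+2$, so it is enough to achieve a gap of $\log(n/k)+3$. If $K\le n/k$, every partition does so. Assume therefore that $n<kK$.

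**Reserving observations.** Put $\theta=1/(2k)$. Maximize $\sum_ox_o$ over $x\in[0,1]^N$ subject to the $n$ constraints $\sum_ox_oZ(o\mid s)\le\theta$. The constant vector $\theta$ is feasible, and an optimal vertex has at most $n$ fractional coordinates. For such a vertex, let $F=\{o:x_o=1\}$. Then $Z(F\mid s)\le\theta$ for every $s$, hence $\mu(F)\le\theta$, and
$$|F|\ge\theta N-n\ge K\left(\frac C{2k}-k\right)\ge4^kK.$$
The last step uses $C\ge10^k\ge2k(4^k+k)$.

**The partition.** Split the states into sets $B_1,\dots,B_k$ of size at most $2n/k$, and put $y_j(o)=\frac kn\sum_{s\in B_j}z_s(o)$. Then $\sum_jy_j(o)=k$ and $\sum_o\mu(o)y_j(o)\le2$. The *type* $(\lfloor y_j(o)\rfloor)_j$ takes at most $\binom{2k}k\le4^k$ values.

Cut the observations of each type outside $F$ into groups of size $K$ and at most one remainder. Complete the remainders from $F$. For each of these clusters and each $s\in B_j$, let $\lambda_s$ be one plus the $j$th entry of its type. The number of unused elements of $F$ is divisible by $K$. Group them arbitrarily, with $\lambda_s=1$.

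**The gap.** Fix $s\in B_j$. For $o\notin F$ we have $z_s\le(n/k)\lambda_s$ and $\lambda_s\le y_j+1$. For $o\in F$ we have $z_s\le n$ and $1\le\lambda_s\le k+1$. Hence
$$D(z_s,\lambda_s)\le z_s\log\frac nk-z_s+\begin{cases}y_j+1,&o\notin F,\\ z_s\log k+k+1,&o\in F.\end{cases}$$
Averaging with respect to $\mu$ gives at most
$$\log(n/k)-1+3+\theta(\log k+k+1)\le\log(n/k)+3.$$
Lemma 3 completes the proof. ∎

### A.5 Properties of the Cells

For a level-$i$ cell $Q$ with label $v$, put $\lambda_s(Q)=\varepsilon_i(v_s+1)^2$, except that $\lambda_s(Q)=1$ when $i<0$ and $v_s=0$. Define
$$W(Q)=\prod_s\left(1+\log_+\frac1{\lambda_s(Q)}\right)\ge1.$$
This weight accounts for the higher cost of padding a cell near the boundary of the simplex.

**Lemma 5.** *The following hold at every level $i$ and for every state $s$.*

*(a) If $o\in Q$, then $D(z_s(o),\lambda_s(Q))$ is at most $4\varepsilon_i$ when $i\ge0$, and at most $z_s(o)(3+\log\varepsilon_i)+1$ when $i<0$.*

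*(b) For every $o$ and every cell $Q$, we have $D(z_s(o),\lambda_s(Q))\le3n^2W(Q)$ and $D(z_s(o),1)\le3n^2$.*

*(c) If $Q'\subseteq Q$ is a cell of a finer level, then $W(Q')\ge W(Q)$.*

*(d) The sum of $W(Q)$ over the level-$i$ cells is at most $\Gamma_i$.*

*Proof.* Write $\varepsilon=\varepsilon_i$, $z=z_s(o)$ and $\lambda=\lambda_s(Q)$.

(a) For $i\ge0$ we have $0\le\sqrt\lambda-\sqrt z\le\sqrt\varepsilon$. Using $\log t\le t-1$,
$$D(z,\lambda)\le(\lambda-z)^2/\lambda\le4\varepsilon.$$
For $i<0$ and $v_s=0$ we have $z<\varepsilon$ and $\lambda=1$, so $D(z,\lambda)\le z\log\varepsilon+1$. For $i<0$ and $v_s\ge1$ we have $z\le\lambda\le4z$, so $D(z,\lambda)\le3z$.

(b) Since $Q$ is nonempty and $\varepsilon\le n$, we have $\lambda\le(\sqrt n+\sqrt\varepsilon)^2\le4n$. Also $z\le n$. Thus
$$D(z,\lambda)\le n\log n+n\log_+(1/\lambda)+4n\le3n^2W(Q).$$
The same calculation with $\lambda=1$ gives the second bound.

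(c) At negative levels $W=1$. From level $0$ onward, no $\lambda_s$ increases under refinement.

(d) Every label satisfies $\|v\|_2^2\le n/\varepsilon$. For $i<0$, its entries therefore sum to at most $t=\lfloor n/\varepsilon\rfloor$. Since $\varepsilon\ge4$, the number of labels is at most
$$\binom{n+t}{t}\le\big(e(1+\varepsilon)\big)^{n/\varepsilon}\le e^{2n/\sqrt\varepsilon}.$$

Now let $i\ge0$. In each cell choose an observation, put $x_s=\sqrt{z_s/\varepsilon}$, and choose a state $s^*$ maximizing $x_s$. Then $\|x\|_2^2=n/\varepsilon$ and $x_{s^*}\ge\varepsilon^{-1/2}$. In particular $\lambda_{s^*}\ge1$, so $s^*$ contributes a factor $1$ to $W$.

Fix $s^*$ and the remaining labels $v'=(v_s)_{s\ne s^*}$. This confines $x_{s^*}^2$ to an interval of length
$$\sum_{s\ne s^*}(2v_s+1)\le2\sqrt n\,\|v'\|_2+n\le3n/\sqrt\varepsilon.$$
Two possible values of $x_{s^*}$ then differ by at most $3n/2$, so $v_{s^*}$ takes at most $3n$ values. Summing over $s^*$ and $v'$, and using $1\le e^{n-\varepsilon\|v'\|_2^2}$, we obtain
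$$\sum_QW(Q)\le3n^2e^n\left[\sum_{t=0}^\infty e^{-\varepsilon t^2}\left(1+\log_+\frac1{\varepsilon(t+1)^2}\right)\right]^d.$$
By comparison with integrals, the bracket is at most
$$1+\frac12\sqrt{\frac\pi\varepsilon}+\int_0^{1/\sqrt\varepsilon}\log\frac1{\varepsilon t^2}\,dt\le\frac4{\sqrt\varepsilon}.$$
Since $3n^2e^n\le100^d$ for $n\ge2$, the sum is at most $(400/\sqrt\varepsilon)^d=\Gamma_i$. ∎

### A.6 Theorem 1

Use the ordering returned by PaddedOrder. We first show that every level $i$ with $C\ge\Gamma_i/\theta_i$ gives
$$\ell(b,\mathcal P_K)\le\begin{cases}5\varepsilon_i,&i\ge0,\\ \log\varepsilon_i+5,&i<0.\end{cases}\tag{8}$$

**Assigning vectors to blocks.** The condition on $i$ says that $K\Gamma_i\le N\theta_i$. Since $K$ is an integer, $K\le g_i$. Core observations from different level-$i$ cells are separated by at least $g_i$ fillers, so they never share a block. We assign the vectors in Lemma 3 as follows.

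1. A block containing a core observation of the level-$i$ cell $Q$ receives $\lambda(Q)$.
2. A block consisting of fillers from a single level-$i$ cell $Q$ receives $\lambda(Q)$.
3. Every other block receives the all-ones vector.

Call the fillers in blocks of kinds 1 and 3 *exceptional*. Give them weight $W(Q)$ in the first case and weight $1$ in the second. Every other observation receives the vector of its own cell. By Lemma 5(a), the nonexceptional observations together contribute to (3) at most $4\varepsilon_i$ if $i\ge0$, and at most $\log\varepsilon_i+4$ if $i<0$.

**Counting exceptional fillers.** The core observations of $Q$ and the runs inserted after its finer cells form one interval of the list. The blocks of kind 1 assigned to $Q$ extend fewer than $K$ positions past either end of this interval. They therefore contain at most
$$2K+\sum_{j>i}g_j\cdot\#\{\text{level-}j\text{ cells inside }Q\}$$
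fillers. Multiply by $W(Q)$ and sum over $Q$. By Lemma 5(c) and (d), the total weight is at most $2K\Gamma_i+\sum_{j>i}g_j\Gamma_j$.

A block of kind 3 contains two consecutive fillers from different level-$i$ cells. The fillers are placed in sorted order, so there are fewer than $\Gamma_i$ such pairs. These blocks add weight at most $K\Gamma_i$.

The total exceptional weight is thus at most
$$3K\Gamma_i+\sum_{j>i}g_j\Gamma_j\le3N\theta_i+N\sum_{j>i}\theta_j\le\tfrac{10}3N\theta_i.$$
Every filler has $\mu(o)\le2/N$. By Lemma 5(b), the exceptional fillers contribute to (3) at most
$$\frac2N\cdot3n^2\cdot\frac{10}3N\theta_i=\frac{\varepsilon_i}n\le\min\{\varepsilon_i,1\}.$$
This proves (8). It remains to choose the level.

**The case $C\ge2400^{n+1}$.** Take the largest $i\ge0$ with $(2400\cdot2^i)^{n+1}\le C$. It is a level. Since $20n^3\le6^{n+1}$,
$$\Gamma_i/\theta_i=20n^3\,400^d\,2^{i(n+1)}\le C.$$
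Maximality gives $\varepsilon_i<4800^2u$. Also $u\le\Phi$, because $u<\log2$. Hence (8) yields
$$\ell\le5\cdot4800^2\,u\le5\cdot4800^2\,\Phi.\tag{9}$$

**The case $C<2400^{n+1}$.** Put $x=\max\{1,n/\log C\}$, and choose the integer $i<0$ with $16x^2\le\varepsilon_i<64x^2$. We claim that $\ell\le2\log x+10$.

- If $\varepsilon_i>n$, then $\ell\le\log n\le2\log x+\log64$.
- If $C<400n^6$, then $\log C\le12\sqrt n$, so $\ell\le\log n\le2\log x+\log144$.
- Otherwise $i$ is a level, $\Gamma_i\le e^{n/(2x)}\le\sqrt C$, and $1/\theta_i\le20n^3\le\sqrt C$. Then (8) gives $\ell\le2\log x+\log64+5$.

Combining the claim with $\ell\le\log K$ and (2), we get $\ell\le2\Psi+10\le2\Phi+12$. In this case $\Phi\ge\min\{\log2,u\}\ge2400^{-2}$, so $\ell$ is again at most an absolute constant times $\Phi$. ∎

### A.7 Theorem 2

The upper bound in (4) is Theorem 1. The upper bound in (5) follows from Lemma 4 and $\ell\le\log K$.

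For the lower bound in (5), take $k=\lceil\log(eC)\rceil\le4\log C$. If $k>n$, then $\Psi\le\log4$ and the bound is trivial. Otherwise take $m=\lfloor n/k\rfloor\ge\max\{1,\,n/(8\log C)\}$. Lemma 2 gives
$$\Delta^-\ge-\log\left(\frac1K+\frac{2e}m\right)-1\ge\Psi-\log8-\log(1+2e)-1\ge\Psi-5.$$

For the lower bound in (4), suppose first that $\Phi\ge12$. Then (2) and (5) give $\Delta^-\ge\Phi-6\ge\Phi/2$. Now suppose that $\Phi<12$. Then $\Phi\le24u$: this is immediate if $u\ge1/2$, and otherwise $\Phi\le-\log(1-u)\le2u$. Lemma 1 with $J=0$ gives $\Delta^-\ge2^{-15}\Phi/24$.

For (6), put $\eta=\sqrt{K\log(eC)/n}\le1$ and $k=\lceil\log(eC)/\eta\rceil\le2\log(eC)/\eta$. Then $n/k\ge K/(2\eta)\ge1$, so $m=\lfloor n/k\rfloor\ge K/(4\eta)$. Lemma 2 gives
$$\Delta^-\ge\log K-(8e+1)\eta\ge\log K-23\eta.\qquad∎$$

### A.8 Corollary 2.1

The true and the abstract posteriors both average to the predicted belief, so abstraction preserves the expected state reward. At each node it therefore lowers the expected reward by exactly $|\omega_2|\ell$.

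For the first claim, choose a partition whose gap is at most $\Delta^+$ at all beliefs. Then $0\le V^\pi-\bar V^\pi\le\mathcal T|\omega_2|\Delta^+$ for every $\pi$. If $\bar\pi$ maximizes the abstract value and $\pi^*$ maximizes the true value,
$$V^{\bar\pi}\ge\bar V^{\bar\pi}\ge\bar V^{\pi^*}\ge V^{\pi^*}-\mathcal T|\omega_2|\Delta^+.$$

For the second claim, choose $(Z,b)$ for which every partition has gap greater than $\delta$. Let $h$ be its expected posterior entropy. Define two actions.

- *Sense* draws the next state from $b$, regardless of the current state, and has $r=0$.
- *Rest* moves to a fixed state and has $r=\omega_2(h+\delta)/\omega_1$.

Resting earns $\omega_2(h+\delta)$ with or without abstraction. Sensing has the larger true expected reward $\omega_2h$, but its abstract expected reward is strictly below $\omega_2(h+\delta)$ under every partition. Every maximizer of the abstract value therefore rests at all steps with probability one, and it loses $|\omega_2|\delta$ per step. The final statement follows from (4). ∎

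### A.9 Theorem 3

The lower bound is Lemma 1. By (9), $\Delta_J^+\le\Delta^+\le5\cdot4800^2u$. It remains to treat the case $J^{-2/d}<u$, in which $J>2400^d$.

Take the largest integer $i\ge0$ with $(400\cdot2^i)^d\le J$, and form the cells at resolution $\varepsilon_i$. The proofs of Lemma 5(a) and (d) do not use the condition $2^{i(n+1)}\le N$, so they apply to these cells. In particular, there are at most $J$ of them.

Cut each cell into groups of size $K$ and at most one remainder. This gives at most $C+J$ clusters, each inside one cell. By Lemmas 3 and 5(a), the gap is at most $4\varepsilon_i$ at every belief. Maximality of $i$ gives $\varepsilon_i<800^2J^{-2/d}$, as required. ∎
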